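# Adaptive Learning beyond Variational Stability: Tight Individual Regret Bounds on Compact Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic dual averaging and dual stabilized optimistic mirror descent, run with a learning rate that tracks each player's gradient variation, have bounded individual regret in variationally stable games. Hsieh, Antonakopoulos and Mertikopoulos, who proved this, asked whether the same methods beat $\sqrt T$ in general-sum games. We determine the worst-case rate. When all players use these methods:

*i)* individual regret is $O((T\log T)^{1/4})$ in every smooth convex game with compact action sets, for a class of regularizers that includes the entropic and Euclidean ones;

*ii)* for separable regularizers on simplices, this rate is attained, logarithm included, by one fixed smooth game at infinitely many horizons, and by horizon-dependent finite games with twelve identically tuned players;

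*iii)* one fixed finite game with three identically tuned players forces regret $\Omega(T^{1/4})$ on adaptive optimistic multiplicative weights at all large horizons, and with ten players this extends to every nondecreasing concave Lipschitz function of the variation that preserves $O(\sqrt T)$ adversarial regret;

*iv)* without compactness, individual regret can be linear at infinitely many horizons.

## 1. Introduction

Optimistic methods learn quickly in games when their step size suits the game, and a player who sees only their own gradients may not know which step size that is. A standard remedy, going back to Rakhlin and Sridharan [10], is to slow down according to the accumulated variation of those gradients. Hsieh, Antonakopoulos and Mertikopoulos [9] built two algorithms on this principle. With no tuning, both have $O(\sqrt T)$ regret against bounded adversarial feedback, bounded social regret in self-play, and bounded individual regret in variationally stable games.

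Outside the variationally stable class, bounded social regret says little about a given player, because one player's negative regret can offset another's positive regret. The following question was left open in [9, §8]: *is the individual regret of these adaptive methods much smaller than $\sqrt T$ in general-sum games?*

Later results for constant step sizes suggest that the answer could be very favorable. In finite games, the $O(T^{1/4})$ bound of Syrgkanis et al. [11] for optimistic multiplicative weights (OMWU) was lowered to $O(T^{1/6})$ for two players [2]. It was then lowered to polylogarithmic [4] and logarithmic [6] for any number of players, and finally to a constant for sufficiently small step sizes [7]. One might expect an adaptive learning rate to find such a step size by itself.

**Our contributions and related work.** The question of [9] has a positive answer on compact action sets, but the expectation above is false.

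1. In smooth convex games with compact action sets, individual regret is $O((T\log T)^{1/4})$, under a mild condition on the regularizers (Theorem 1).
2. For separable regularizers and identically tuned players, a fixed finite game forces regret $\Omega(T^{1/4})$. Replacing the square root in the learning rate by another nondecreasing concave Lipschitz function cannot avoid this without losing the adversarial guarantee (Theorem 2).
3. For separable regularizers, the logarithm in the upper bound is necessary, even if constants may depend on the game (Theorem 3).
4. On unbounded action sets, the methods can fail to be no-regret in self-play (Theorem 4).

We know of no earlier $o(\sqrt T)$ upper bound, and no earlier growing lower bound, for these two algorithms in general-sum self-play.

The closest lower bound is due to Dagan et al. [3] and concerns OMWU with a fixed step size. Their construction, like ours, has a player who watches others cycle. They use fast oscillations to defeat the optimistic prediction, and their game grows as the step size shrinks. In our finite games the size is fixed, the oscillations are slow, and the harm passes through the learning rate.

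Ha and Luo [8] obtain constant regret for OMWU with a learning rate driven by a different statistic, the "soft regret". Theorem 2 separates their rule from rules driven by gradient variation. Our lower bounds concern this second family, and not learning algorithms in general.

## 2. Adaptive learning in games

### 2.1. Games and regret

Each of finitely many players has a closed convex action set $\mathcal X^i$ and a continuous loss $\ell^i$ that is convex in their own action. The game is *smooth* if each individual gradient $V^i=\nabla_i\ell^i$ is Lipschitz in the joint action. Finite games are identified with their mixed extensions.

In round $t$, player $i$ plays $x^i_t$ and observes $g^i_t=V^i(\mathbf x_t)$. When $\mathcal X^i$ is compact, their regret is
$$\mathrm{Reg}^i_T=\max_{p\in\mathcal X^i}\sum_{t=1}^T\big(\ell^i(\mathbf x_t)-\ell^i(p,\mathbf x^{-i}_t)\big).$$

We drop player indices when possible, and $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line, but never depend on the round or the horizon.

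### 2.2. Algorithms and learning rates

A regularizer $h$ is a continuous, 1-strongly convex function on $\mathcal X$ with a continuous selection of subgradients $\nabla h$. Let $D$ be its Bregman divergence, and set $X_1=\arg\min h$ and $g_0=0$. The algorithms of [9] update a base state by one of
$$X_{t+1}=\arg\min_{x\in\mathcal X}\ \Big\langle \sum_{r\le t}g_r,x\Big\rangle+\lambda_{t+1}h(x),\tag{OptDA}$$
$$X_{t+1}=\arg\min_{x\in\mathcal X}\ \langle g_t,x\rangle+\lambda_tD(x,X_t)+(\lambda_{t+1}-\lambda_t)D(x,X_1).\tag{DS-OptMD}$$
The anchoring term in the second update comes from [5]. Both algorithms play
$$x_t=\arg\min_{x\in\mathcal X}\ \langle g_{t-1},x\rangle+\lambda_tD(x,X_t).$$
They coincide when the mirror map $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$ takes values in the relative interior of $\mathcal X$ [9, §4.3]. The entropic regularizer gives OMWU, in which $x_t\propto\exp(-(\sum_{r<t}g_r+g_{t-1})/\lambda_t)$.

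We consider learning rates of the form
$$\lambda_t=\varphi\Big(\sum_{r<t}\delta_r\Big),\qquad \delta_r=|g_r-g_{r-1}|^2.$$
Here $\varphi:[0,\infty)\to(0,\infty)$ is a *rule*, meaning a nondecreasing, concave, Lipschitz function. A rule is *robust* if $\varphi(\xi)\ge c\sqrt\xi$ for all $\xi$. The choice made in [9] is the robust rule
$$\varphi(\xi)=\sqrt{\tau+\xi},\qquad\tau>0.\tag{Adapt}$$

We use the following inequality from [9, §4.4 and App. C.2], a variable-rate form of the RVU bound of [11]. For compact $\mathcal X$, either algorithm, and any positive nondecreasing sequence $(\lambda_t)$,
$$\mathrm{Reg}_T\le H\lambda_{T+1}+\sum_{t=1}^T\frac{\delta_t}{\lambda_t}-\frac18\sum_{t=2}^T\lambda_{t-1}|x_t-x_{t-1}|^2,\tag{1}$$
where $H$ bounds $h-\min h$ and $D(\cdot,X_1)$.

With bounded feedback and a robust rule, we have $\lambda_{t+1}\le C\lambda_t$. Hence $\sum_{t\le T}\delta_t/\lambda_t\le C(\sum_{t\le T}\delta_t)^{1/2}\le C\lambda_{T+1}$, and
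$$\mathrm{Reg}_T+\frac18\sum_{t=2}^T\lambda_{t-1}|x_t-x_{t-1}|^2\le C\lambda_{T+1}.\tag{2}$$

## 3. Individual regret in general convex games

**Assumption 1.** For each player who runs (OptDA), either $\nabla h$ is Lipschitz on $\mathcal X$ or the mirror map is interior-valued.

This covers the Euclidean and entropic regularizers, and it places no restriction on (DS-OptMD).

**Theorem 1.** *Consider a smooth convex game with compact action sets. Suppose that each player runs (OptDA) or (DS-OptMD) with (Adapt), and that Assumption 1 holds. Then, for all $T\ge2$,*
$$\max_i\mathrm{Reg}^i_T\le C\,(T\log T)^{1/4}.$$
*The constant depends only on the action sets, the regularizers, the $\tau^i$, and bounds on the sizes and Lipschitz constants of the $V^i$. Moreover,*
$$\liminf_{T\to\infty}\ T^{-1/4}\max_i\mathrm{Reg}^i_T<\infty.$$

The argument of [11] requires every player to take small steps. Here some players may keep a large step size forever, so that argument does not apply.

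*Idea of proof.* A player can keep moving in a compact set only if their normalized gradient $g_t/\lambda_{t+1}$ keeps changing. Such changes increase $\log\lambda_t$, which is at most $O(\log T)$. This bounds the sum of the player's squared displacements by $O(\sqrt{T\log T})$ against *any* bounded feedback. Smoothness turns that into a bound on every learning rate. The details are in Appendix A.

## 4. Lower bounds

A regularizer on a simplex is *separable* if $h(p)=\sum_a\theta(p_a)$, where $\theta$ is continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $\theta''\ge1$. We then take $\nabla h(p)=(\theta'(p_a))_a$. The entropic and Euclidean regularizers are separable. Players are *identically tuned* if they share the algorithm, $\theta$ and $\varphi$. The proofs for this section are in Appendices B and C.

### 4.1. Polynomial regret in a fixed finite game

**Theorem 2.** *Fix one of the two algorithms, a separable regularizer and a rule $\varphi$.*

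*a) If $\varphi$ is not robust, the regret against some bounded sequence of linear losses is not $O(\sqrt T)$.*

*b) If $\varphi$ is robust, there is a finite game with ten identically tuned players, each with at most four actions, in which one player has $\mathrm{Reg}_T\ge cT^{1/4}$ for all large $T$.*

*c) For OMWU with (Adapt), the same lower bound holds in a finite game with three identically tuned players, who have 128, 128 and 4 actions.*

In these same games, OMWU with any sufficiently small common constant step size has bounded regret [7]. The polynomial loss is therefore caused by the adaptation.

*Idea of proof.* A group of players cycles forever. Their actions determine the losses of some strictly dominated actions of another player, the *observer*, and this inflates the observer's $\lambda_t$. A last player, the *keeper*, sets the loss of one further action of the observer. The keeper raises this loss whenever the observer puts too little weight on their best action, so the observer pays again each time $\lambda_t$ grows.

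Without the dominated actions, the observer and the keeper form a monotone game, and their regret under (Adapt) is bounded [9, §5.2].

### 4.2. Main result: the logarithm is necessary

**Theorem 3.** *Suppose that each player runs (OptDA) or (DS-OptMD) with a separable regularizer and (Adapt).*

*a) For any identical tuning and every large $T$, there is a twelve-player finite game, with at most four actions per player and losses in $[-3,3]$, in which one player has $\mathrm{Reg}_T\ge c\,(T\log T)^{1/4}$.*

*b) For any tunings of seven players, identical or not, there is a single convex game with $C^\infty$ losses on a product of simplices in which one player has*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{(T\log T)^{1/4}}>0.$$

For the entropic and Euclidean regularizers, the worst-case individual regret on compact action sets is thus $\Theta((T\log T)^{1/4})$. Both assertions of Theorem 1 are sharp in fixed games, the first by Theorem 3b and the second by Theorem 2. The finite games rely on exact symmetry between some of the players. Part b) shows that the phenomenon itself does not.

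*Idea of proof.* We multiply the losses of the cycling players by a small gain. A *clock* player raises this gain exponentially, by a total factor $T^{\Theta(1)}$ over $\Theta(T)$ rounds. The cycling players' learning rates then reflect only their last $O(T/\log T)$ rounds of movement, while the observer's learning rate records all of it.

### 4.3. Unbounded action sets

The social regret bound of [9] holds on unbounded domains. No sublinear bound on individual regret does.

**Theorem 4.** *There is a smooth convex four-player game, with a Nash equilibrium and with two action sets equal to $\mathbb R$, that has the following property. If all players run (OptDA) or (DS-OptMD) with the Euclidean regularizer and (Adapt) with a common $\tau$, then a player whose action set is a simplex has $\limsup_T\mathrm{Reg}_T/T>0$.*

## 5. Concluding remarks

Gradient variation does not distinguish changes that matter to a player from changes in actions they should never use. On compact action sets, and for the standard regularizers, the worst-case regret of the resulting methods has order $(T\log T)^{1/4}$.

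Two questions remain. Our examples need at least three players, and we do not know the rate for two. They are also highly structured, and we do not know whether polynomial regret occurs on an open set of finite games.

## References

[1] G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT 2021.

[2] X. Chen, B. Peng. Hedging in games: Faster convergence of external and swap regrets. NeurIPS 2020.

[3] Y. Dagan, N. Eisen, L. Erez, T. Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078.

[4] C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. NeurIPS 2021.

[5] H. Fang, N. Harvey, V. Portella, M. Friedlander. Online mirror descent and dual averaging: Keeping pace in the dynamic case. ICML 2020.

[6] J. Ha. A logarithmic regret bound for Optimistic Hedge in general-sum games. arXiv:2609.19677.

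[7] J. Ha. A horizon-independent regret bound for Optimistic Hedge in general-sum games. arXiv:2609.22839.

[8] J. Ha, H. Luo. Cautiously adaptive Optimistic Hedge in general-sum games: Constant regret and (doubly) exponential improvement. arXiv:2611.41020.

[9] Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos. Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium. COLT 2021. arXiv:2104.12761.

[10] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS 2013.

[11] V. Syrgkanis, A. Agarwal, H. Luo, R. E. Schapire. Fast convergence of regularized learning in games. NeurIPS 2015.

## Appendix A. Proof of the upper bound

Chen and Peng [2] bound the movement of constant-step OMWU by the variation of its losses. The next lemma is an adaptive counterpart of that idea.

**Lemma 5.** *Let a player with a compact action set run either algorithm with (Adapt), under Assumption 1, against bounded feedback. Put $\omega_t=\sqrt{\delta_t}/\lambda_{t+1}$. Then, for $T\ge2$,*
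$$\sum_{t=2}^T|x_t-x_{t-1}|^2\le C\sum_{t=1}^T\omega_t,\qquad \sum_{t=1}^T\omega_t^2\le C\log T.$$

*Proof.* We have $\omega_t^2=1-\lambda_t^2/\lambda_{t+1}^2\le2\log(\lambda_{t+1}/\lambda_t)$ and $\lambda_{T+1}\le C\sqrt T$. This proves the second bound.

For the first, note that $\omega_t\le1$, that $\lambda_{t+1}-\lambda_t\le\sqrt{\delta_t}$, and that $\lambda_{t+1}\le C\lambda_t$. The vectors $q_t=g_t/\lambda_{t+1}$ therefore satisfy $q_0=0$ and $|q_t-q_{t-1}|\le C\omega_t$.

Both algorithms satisfy
$$\tfrac12\lambda_t|X_{t+1}-X_t|^2\le\langle g_t,X_t-X_{t+1}\rangle+H(\lambda_{t+1}-\lambda_t).$$
For (DS-OptMD), this follows by comparing the objective that defines $X_{t+1}$ at $X_{t+1}$ and at $X_t$. For (OptDA), make the same comparison and use the $\lambda_t$-strong convexity of the objective that defines $X_t$.

Dividing by $\lambda_{t+1}$ and summing by parts gives
$$c\sum_{t=1}^T|X_{t+1}-X_t|^2\le\sum_{t=1}^T\langle q_t-q_{t-1},X_t-X_{T+1}\rangle+H\sum_{t=1}^T\omega_t\le C\sum_{t=1}^T\omega_t.$$

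It remains to pass from base states to actions. Suppose first that $\nabla h$ is Lipschitz. Since $x_t=Q(\nabla h(X_t)-q_{t-1})$ and $Q$ is 1-Lipschitz, we get $|x_{t+1}-x_t|\le C|X_{t+1}-X_t|+C\omega_t$, which suffices.

Otherwise, by Assumption 1, the iterates are those of (DS-OptMD). The objectives defining $X_{t+1}$ and $x_t$ then differ by
$$\langle g_t-g_{t-1},\cdot\rangle+(\lambda_{t+1}-\lambda_t)D(\cdot,X_1),$$
whose oscillation on $\mathcal X$ is at most $C\sqrt{\delta_t}$. Strong convexity gives $|X_{t+1}-x_t|^2\le C\omega_t$. We conclude by writing
$$x_t-x_{t-1}=(x_t-X_{t+1})+(X_{t+1}-X_t)+(X_t-x_{t-1}).\qquad\blacksquare$$

*Proof of Theorem 1.* Let $\Lambda_T=\max_i\lambda^i_{T+1}$. By (2), every regret is at most $C\Lambda_T$. By smoothness, Lemma 5 and the Cauchy–Schwarz inequality,
$$\Lambda_T^2\le C+C\sum_j\sum_{t\le T}\omega^j_t\le C\sqrt{T\log T}.$$
This proves the first claim. The same estimates give
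$$\sum_{k=1}^J2^{-k/2}\Lambda_{2^k}^2\le C+C\sum_j\sum_{t\le2^J}\frac{\omega^j_t}{\sqrt t}\le CJ.$$
Hence $\liminf_k2^{-k/2}\Lambda_{2^k}^2<\infty$, which proves the second. ∎

## Appendix B. Building blocks for the lower bounds

All regularizers in this appendix are separable. When a small parameter is being chosen, the constants $c,C$ do not depend on it until it has been fixed.

### B.1. From a large learning rate to large regret

The *observer* has actions $0,1,\dots,d+1$, and plays action $0$ with probability $p_t$. The *keeper* has two actions, and plays the first with probability $y_t$. Their loss vectors are, respectively,
$$(0,\ y_t,\ b^1_t,\dots,b^d_t)\qquad\text{and}\qquad(p_t-\tfrac34,\ 0).$$
The *signal* $b_t\in[1,\infty)^d$ is generated by the other players. Let $R_n$ and $K_n$ be the regrets of the observer and the keeper after $n$ rounds. In the next lemma, $\lambda_t$ is the observer's learning rate.

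**Lemma 6.** *Let the observer run either algorithm with a robust rule.*

*a) For any sequence $(y_t)$ in $[0,1]$ and any $n\ge4T$, we have $R_n+K_n\ge\frac1{32}\min(\lambda_{T+1},T)$.*

*b) If the signal is bounded, then $\sum_{t=2}^n(p_t-p_{t-1})^2\le C\log n$ for $n\ge2$. If the keeper also runs either algorithm with a robust rule, then $K_n\le C\log n$.*

*Proof.* a) Put $Y_t=\sum_{r\le t}y_r$ and $E(x)=[\theta'(x(0))-\theta'(x(1))]_+$. This is finite at all iterates, because they are interior when $\theta'(0)=-\infty$.

If $x$ minimizes $\langle q,\cdot\rangle+\lambda h$ over the simplex, then $\lambda E(x)\le[q(1)-q(0)]_+$. Indeed, this is trivial if $x(0)=0$. Otherwise it is the first-order condition for moving mass from action $0$ to action $1$.

For (OptDA), this fact gives $\lambda_tE(X_t)\le Y_{t-1}$. For (DS-OptMD), since $X_1$ is uniform, it gives $\lambda_{t+1}E(X_{t+1})\le\lambda_tE(X_t)+y_t$, and hence the same bound. Applying it once more, to the played action, gives $\lambda_tE(x_t)\le2Y_{t-1}$. Since $\theta''\ge1$, we have $x_t(0)-x_t(1)\le E(x_t)$, and so
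$$p_t\le\tfrac12+Y_{t-1}/\lambda_t.\tag{3}$$

Let $U=\sum_{t\le n}y_t(\frac34-p_t)$. Every action of the observer other than $0$ costs at least $y_t$, so
$$R_n\ge\sum_{t\le n}y_t(1-p_t)=Y_n/4+U.$$
The keeper's regret is $K_n=-U+[\sum_{t\le n}(\frac34-p_t)]_+$. Therefore
$$R_n+K_n\ge\frac{Y_n}4+\Big[\sum_{t\le n}\big(\tfrac34-p_t\big)\Big]_+.$$
If $Y_n\ge\lambda_{T+1}/8$, the first term suffices. Otherwise (3) gives $p_t\le5/8$ for $T<t\le n$, and the second term is at least $(n-T)/8-T/4\ge T/8$.

b) The observer's regret is always nonnegative, so (2) gives, for every $t\ge2$,
$$\sum_{r=2}^t\lambda_{r-1}|x_r-x_{r-1}|^2\le C\lambda_{t+1}\le C\lambda_{t-1}.$$
Group the rounds $r\le n$ according to the interval $[2^j,2^{j+1})$ that contains $\lambda_{r-1}$. Applying the display at the last round of a group shows that the group contributes at most $C$ to $\sum_r|x_r-x_{r-1}|^2$. There are $O(\log n)$ groups, since $\lambda_n\le Cn$.

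This proves the first claim, and it shows that the keeper's accumulated variation is $O(\log n)$. The second claim follows from (2), applied to the keeper. ∎

We will mostly use signals $b^k_t=2+z^k_t$ with $z_t\in[-1,1]^d$. Write
$$m_t=|z_t-z_{t-1}|^2,\qquad M_T=\sum_{t=2}^Tm_t.$$
If both players use robust rules and the observer's rule is $\varphi$, Lemma 6 gives
$$R_n\ge\tfrac1{32}\min\{\varphi(M_T),T\}-C\log n\qquad(n\ge4T).\tag{4}$$
It remains to make $M_T$ large.

### B.2. Two-action learners

Describe a mixed action on $\{\pm1\}$ by its mean $z\in[-1,1]$. The regularizer becomes $\hat h(z)=\theta(\frac{1+z}2)+\theta(\frac{1-z}2)$, which is even and satisfies $\hat h''\ge\frac12$. We say that the learner *receives* $\gamma_t$ if their feedback vector is $(\gamma_t,-\gamma_t)$. Thus $z_1=0$, $\gamma_0=0$ and $\delta_t=2(\gamma_t-\gamma_{t-1})^2$.

**Lemma 7.** *Let a two-action learner run either algorithm with any positive nondecreasing $(\lambda_t)$. Suppose that $|\gamma_r|\le\lambda_1/24$ and $|z_r|\le\frac12$ for all $r\le t$. Then*
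$$\lambda_{t+1}\hat h'(z_{t+1})=-\sum_{r\le t}\gamma_r-\gamma_t,\tag{5}$$
*and*
$$z_{t+1}-z_t=-\frac{a_t}{\lambda_{t+1}}(\gamma_t+e_t).$$
*Here $c\le a_t\le C$, $e_1=0$ and $|e_t|\le|\gamma_t-\gamma_{t-1}|+C(\lambda_{t+1}-\lambda_t)$. The constants depend only on $\theta$.*

*Proof.* Let $Z_r$ be the mean of the base state. As long as the iterates are interior, the first-order conditions of both algorithms are (5) and $\lambda_{t+1}\hat h'(Z_{t+1})=-\sum_{r\le t}\gamma_r$.

Suppose that these identities hold at the previous round. Then both right-hand sides have absolute value at most
$$\lambda_t\hat h'(\tfrac12)+\lambda_1/8\le\lambda_{t+1}\hat h'(\tfrac34).$$
The equations therefore have solutions in $[-\frac34,\frac34]$, and these are the minimizers by convexity. This proves (5) by induction.

Subtracting consecutive instances of (5) gives
$$\lambda_{t+1}\big(\hat h'(z_{t+1})-\hat h'(z_t)\big)=-\gamma_t-(\gamma_t-\gamma_{t-1})-(\lambda_{t+1}-\lambda_t)\hat h'(z_t).$$
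Now apply the mean value theorem on $[-\frac34,\frac34]$. For $t=1$ the right-hand side is $-2\gamma_1$, and we absorb the factor 2 into $a_1$. ∎

**Lemma 8 (clock).** *Fix a two-action learner who uses a rule. There are $\varepsilon_0,c,C>0$ with the following property. Let $f:[0,\frac12]\to[0,\varepsilon_0]$ be $\varepsilon_0$-Lipschitz, and let the learner, with mean $w_t$, receive $-f(w_t)$. As long as $w_1,\dots,w_t\in[0,\frac12]$,*
$$cf(w_t)\le w_{t+1}-w_t\le Cf(w_t).$$

*Proof.* We show by induction that the error in Lemma 7 satisfies $|e_t|\le f(w_t)/2$ and that $\lambda_{t+1}\le\varphi(1)$. These two facts imply the claim.

By the induction hypothesis, $w_1\le\dots\le w_t$. Hence $\sum_{r\le t}\delta_r\le4\varepsilon_0^2\le1$, which proves the second fact.

For the first, recall that $e_1=0$. For $t\ge2$, the difference $\Delta=|f(w_t)-f(w_{t-1})|$ satisfies
$$\Delta\le C\varepsilon_0f(w_{t-1})\le C\varepsilon_0(f(w_t)+\Delta).$$
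For small $\varepsilon_0$, this gives $\Delta\le C\varepsilon_0f(w_t)$. Since $\lambda_{t+1}-\lambda_t\le C\Delta^2$, we obtain $|e_t|\le C\Delta\le f(w_t)/2$. ∎

### B.3. Oscillators

Different players move at different and changing speeds. We need a vector field whose motion persists whatever those speeds are.

**Definition 9.** A Lipschitz map $F:[-1,1]^d\to\mathbb R^d$ is an *oscillator* if there are $\eta>0$ and a set $S$, with $0\in S\subset[-\frac12,\frac12]^d$, such that every $z\in S$ satisfies:

- **(O1)** $\max_k|F_k(z)|\ge2\eta$;
- **(O2)** $\big(z^k+a^k(F_k(z)+e^k)\big)_k\in S$ whenever $0\le a^k\le\eta$ and $|e^k|\le\eta$ for all $k$.

**Example 1 (a polynomial oscillator).** We use the Hopf normal form. Put $(u,v)=(1+8z^1,8z^2)$, and let
$$F=\big(u(1-u^2-v^2)-\tfrac v2,\ \ v(1-u^2-v^2)+\tfrac u2\big),\qquad S=\{\tfrac14\le\max(|u|,|v|)\le2\}.$$
On $S$ we have $|F|\ge\frac12\sqrt{u^2+v^2}\ge\frac18$, which gives (O1).

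For (O2), the following inequalities hold on $S$:

- if $|u|\ge\frac74$, then $\operatorname{sign}(u)F_1\le-2$;
- if $|v|\le|u|\le\frac13$, then $\operatorname{sign}(u)F_1\ge\frac14(1-\frac29-\frac12)>0$.

The analogous inequalities hold for $v$ and $F_2$. So a coordinate near the outer boundary cannot move outward, and near the inner boundary the largest coordinate cannot move inward. Elsewhere a small step cannot cross either boundary. Thus (O2) holds for small $\eta$.

**Example 2 (an oscillator compatible with convex losses).** We couple two bistable latches, as in an asynchronous circuit. Choose smooth functions $\rho$ and $\chi$ as follows:

- $\rho:\mathbb R\to[-1,1]$ is odd and equals $1$ on $[1,\infty)$;
- $\chi:\mathbb R\to[0,1]$ vanishes on $(-\infty,2]$ and equals $1$ on $[3,\infty)$.

Put $\mu(u,u')=\chi(u)\chi(u')-\chi(-u)\chi(-u')$. In the coordinates $(u,u',v,v')=(3,3,0,0)+40z$, define
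$$\begin{aligned}F_1&=-u+3\rho(u')-6\mu(v,v'),&F_3&=-v+3\rho(v')+6\mu(u,u'),\\F_2&=-u'+3\rho(u)-6\mu(v,v'),&F_4&=-v'+3\rho(v)+6\mu(u,u').\end{aligned}$$
Each $F_k$ is decreasing in $z^k$.

Call a pair *locked* if both entries are at least $1$ or both are at most $-1$. Let $S$ be the compact subset of $[-10,10]^4$, in these coordinates, on which $(u,u')$ or $(v,v')$ is locked. By the symmetry $(u,u',v,v')\mapsto(v,v',-u,-u')$, it suffices to check (O1) and (O2) at points with $u,u'\ge1$.

For (O2), any coordinate of absolute value at least $9.5$ is pushed inward, so small steps stay in the box. If $\mu(v,v')\ne0$, then $(v,v')$ is locked with margin $1$ and remains locked. If $\mu(v,v')=0$, then $F_1=3-u$ and $F_2=3-u'$, so $(u,u')$ remains locked.

For (O1), by compactness it suffices to exclude zeros of $F$. At a zero, $u=u'=3-6\mu(v,v')$ and $\mu(u,u')\ge0$. There are two cases.

- If $\mu(v,v')>0$, then $v,v'>2$, so $v=v'=3+6\mu(u,u')\ge3$. Then $\mu(v,v')=1$ and $u=-3$, a contradiction.
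- If $\mu(v,v')\le0$, then $u=u'\ge3$, so $\mu(u,u')=1$ and $v,v'\ge3$. Then $\mu(v,v')=1$, again a contradiction.

We say that $d$ two-action learners *follow $F$ with gain $s_t$* if learner $k$ receives $-s_tF_k(z_t)$, where $z_t$ is the vector of their means. We impose the conditions
$$0<s_t\le\varepsilon_1\ \ (t\le T),\qquad|s_t-s_{t-1}|\le\varepsilon_1s_t\ \ (2\le t\le T),\qquad\sum_{t=2}^T|s_t-s_{t-1}|\le1.\tag{G}$$

**Lemma 10.** *Fix an oscillator $F$, the learners' regularizers and initial learning rates, and $\kappa>0$. There is $\varepsilon_1\in(0,1]$ such that, if (G) holds and $0\le\lambda^k_{t+1}-\lambda^k_t\le\kappa s_t^2$ for all $k$ and all $t\le T$, then*
$$\frac{c\,s_t^2}{\max_k(\lambda^k_{t+1})^2}\le m_{t+1}\le\frac{C\,s_t^2}{\min_k(\lambda^k_{t+1})^2}\qquad(t\le T).\tag{6}$$
*If each learner uses a rule $\varphi^k$, the condition on the learning rates follows from (G), for a suitable $\kappa$, and*
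$$m_{t+1}\ge\frac{c\,s_t^2}{\max_k\varphi^k(A_t)^2},\qquad\text{where } A_t=1+\sum_{r=2}^ts_r^2m_r.\tag{7}$$

*Proof.* For $t\ge2$, the feedback satisfies
$$|\gamma^k_t-\gamma^k_{t-1}|\le C\big(s_t\sqrt{m_t}+|s_t-s_{t-1}|\big).\tag{8}$$
Suppose that $z_1,\dots,z_t\in S$. Lemma 7 gives
$$z^k_{t+1}-z^k_t=\frac{a^k_ts_t}{\lambda^k_{t+1}}\big(F_k(z_t)+\tilde e^k_t\big),$$
where $\tilde e^k_1=0$ and $|\tilde e^k_t|\le C(\sqrt{m_t}+\varepsilon_1)$ for $t\ge2$.

If the errors in the previous round were at most $\eta$, then $\sqrt{m_t}\le C\varepsilon_1$. For small $\varepsilon_1$, the current errors and the coefficients $a^k_ts_t/\lambda^k_{t+1}$ are then at most $\eta$ as well. By (O2), $z_{t+1}\in S$, which closes the induction. The bounds (6) now follow from (O1) and the boundedness of $F$.

Under a rule, $\lambda^k_{t+1}-\lambda^k_t\le C\delta^k_t\le Cs_t^2$, because $s_{t-1}\le2s_t$. Moreover, (8) and (G) give $\sum_{r\le t}\delta^k_r\le CA_t$. By concavity, $\lambda^k_{t+1}\le C\varphi^k(A_t)$, which proves (7). ∎

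The next lemma is the source of the logarithm.

**Lemma 11.** *Let learners who use (Adapt) follow an oscillator with a gain satisfying (G). Suppose that a set $I\subset\{1,\dots,T\}$ and a round $t_0$ satisfy:*

1. *$|I|\ge cT$, and $s_t\ge cT^{-1/5}$ for all $t\in I$;*
2. *$\sum_{r<t_0}s_r^2\le CT^{1/20}$;*
3. *$\sum_{t\in I,\,t\ge r}(s_r/s_t)^2\le CT/\log T$ for every $r\ge t_0$.*

*Then $M_{T+1}\ge c'\sqrt{T\log T}$, where $c'>0$ does not depend on $T$.*

*Proof.* Write $M=M_{T+1}$. By (7), $\sum_{t\in I}s_t^2/A_t\le CM$.

Since $m_r\le C$, condition 2 gives $A_t\le CT^{1/20}+\sum_{\max(2,t_0)\le r\le t}s_r^2m_r$. Exchanging the order of summation and using conditions 1 and 3, we get
$$\sum_{t\in I}\frac{A_t}{s_t^2}\le CT^{29/20}+\frac{CT}{\log T}\,M.$$
By the Cauchy–Schwarz inequality,
$$cT^2\le|I|^2\le CM\Big(T^{29/20}+\frac{TM}{\log T}\Big).$$
Hence $M\ge c\min\{T^{11/20},\sqrt{T\log T}\}$, and the claim follows. ∎

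## Appendix C. Proofs of the lower bounds

### C.1. Proof of Theorem 2

**Part a).** Let a two-action learner receive $\gamma_t=(-1)^t\varepsilon$, with $\varepsilon$ small. By (5) and induction, $|z_t|\le\frac12$ for all $t$, and $\lambda_t\hat h'(z_t)$ equals $2\varepsilon$ for even $t$ and $-\varepsilon$ for odd $t\ge3$. Thus $\gamma_tz_t\ge c/\lambda_t$ for $t\ge2$.

Since $\delta_t\le1$, the regret against $z=0$ is at least $c(T-1)/\varphi(T)$. If $\varphi$ is not robust, then $\liminf_T\varphi(T)/\sqrt T=0$, so this is not $O(\sqrt T)$.

**Part b).** We realize Example 1 in a finite game by using several copies of each coordinate. (See [1] for other embeddings of dynamical systems into learning in finite games.)

Take two groups of four players with actions $\pm1$. A player in group $k$ who chooses $\alpha$ loses $-\varepsilon\alpha\widetilde F_k$. Here $\widetilde F_k$ is obtained from the polynomial $F_k$ by replacing each monomial $(z^1)^j(z^2)^l$ with a product of the pure actions of $j$ distinct members of group 1 and $l$ distinct members of group 2, none of whom is the player in question. This is possible because $j,l\le3$.

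By induction, all members of group $k$ have the same mean $z^k_t$ and receive $-\varepsilon F_k(z_t)$. They therefore follow $F$ with constant gain $\varepsilon$, and we fix $\varepsilon=\varepsilon_1$.

Add an observer and a keeper. The signal is $b^k_t=2+z^k_t$, read from one member of each group. Their losses are multilinear, so this is a finite game with ten players.

By (7), $M_T\ge c(T-1)/\varphi(1+M_T)^2$. We also have $\varphi(1+M_T)\le C\varphi(M_T)$ and, by robustness, $M_T\le C\varphi(M_T)^2$. Hence $\varphi(M_T)^4\ge c(T-1)$. Inequality (4) with $T=\lfloor n/4\rfloor$ gives $R_n\ge cn^{1/4}$ for all large $n$.

**Part c).** Give players 1 and 2 the action set $\{\pm1\}^7$ and losses of the form $\sum_k\alpha^k\gamma^k$, where $\alpha$ is their own action and $\gamma$ depends on the other players. OMWU then plays a product distribution. Its seven factors are two-action OMWU learners who share one learning rate.

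Three factors are copies of $z^1$ and three are copies of $z^2$. They receive $-\varepsilon F_1$ and $-\varepsilon F_2$ from Example 1, with the monomials formed from distinct factors of the other player. The seventh factor receives $\varepsilon(p_t-\frac34)$.

Player 3 is the observer. Its keeper is the seventh factor of player 1, and its signal is $b^k_t=1+B(1+z^k_t)$, where $B$ will be chosen last. Below, only $C_B$ and the meaning of "large $n$" depend on $B$.

By symmetry, players 1 and 2 have the same strategy and the same learning rate $\lambda_t$. Also $\lambda_{t+1}-\lambda_t\le C\varepsilon^2$. We can therefore fix $\varepsilon$ so that (6) applies, which gives $c/\lambda_t^2\le m_t\le C/\lambda_t^2$. It follows that, for $t\ge2$,
$$\lambda_{t+1}^2-\lambda_t^2\le C/\lambda_t^2+C(p_t-p_{t-1})^2.$$
Sum this over the rounds $t\le n$ in which $\lambda_t^2\ge\sqrt n$, and use the first claim of Lemma 6b. The result is $\lambda_{n+1}^2\le C\sqrt n+C_B\log n$. Hence $\lambda_{n+1}\le Cn^{1/4}$ for large $n$.

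This has two consequences. First, $M_T\ge c\sqrt n$ for $T=\lfloor n/4\rfloor$, so the observer's learning rate in round $T+1$ is at least $cBn^{1/4}$. Second, the seventh factor has regret $2\varepsilon K_n$, and its variation in each round is at most that of player 1. So (1) gives $K_n\le C\lambda_{n+1}\le Cn^{1/4}$.

By Lemma 6a, $R_n\ge(cB-C)n^{1/4}$ for large $n$. It remains to choose $B$ large. ∎

### C.2. Proof of Theorem 3

**Part a).** Let $n$ be the horizon, and put
$$T=\lfloor n/4\rfloor-1,\qquad\nu=\varepsilon(\log T)/T,$$
where $\varepsilon$ is a small constant.

Start from the game of Theorem 2b and add two clock players with actions $\pm1$. A clock player who chooses $\alpha$ while the other chooses $\alpha'$ loses $-\nu\alpha(\alpha'+T^{-1/5})$. In the losses of the eight oscillating players, replace the factor $\varepsilon$ by $\varepsilon(\alpha''+T^{-1/5})$, where $\alpha''$ is the action of the first clock player. For small $\varepsilon$, all losses lie in $[-3,3]$.

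The two clocks have a common mean $w_t$. They receive $-f(w_t)$ with $f(w)=\nu(w+T^{-1/5})$, and the gain of the oscillator is $s_t=\varepsilon(w_t+T^{-1/5})$. For large $T$, Lemma 8 gives
$$1+c\nu\le s_{t+1}/s_t\le1+C\nu$$
as long as $w_t\le\frac12$.

Fix $\varepsilon$ so that $C\varepsilon\le\frac1{10}$. By induction, $w_t+T^{-1/5}\le T^{-1/10}$ for all $t\le T+1$. So the displayed inequalities hold for all $t\le T$, and (G) holds for large $T$.

Apply Lemma 11 with $I=\{1,\dots,T\}$ and $t_0=1$. Its first two conditions are immediate, and the sum in the third is bounded by a geometric series of size $O(1/\nu)$. Thus $M_{T+1}\ge c\sqrt{T\log T}$, and (4) gives $R_n\ge c(n\log n)^{1/4}$.

**Part b).** The game has one clock, four oscillating players, an observer and a keeper. The clock slows down forever, and the gain has infinitely many widely separated bursts.

*The game.* For $w<\frac12$, put $\zeta=1/(\frac12-w)$. Choose a smooth function $\beta:\mathbb R\to[0,\frac{19}{20}]$ that is supported in $[0,3]$, is nondecreasing on $[0,2]$, and satisfies $\beta(\xi)=(7+\xi)/10$ on $[1,2]$. With $L_j=20^j$, define
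$$f(w)=\varepsilon\zeta^{-2}e^{-\zeta},\qquad\sigma(w)=\exp\Big(-\zeta+\sum_{j\ge1}L_j\,\beta(\zeta-L_j)\Big),$$
and set both functions to zero for $w\ge\frac12$.

We have $\sigma\le e^{-\zeta/20}$, and every derivative of $\log\sigma$ with respect to $w$ is bounded by a polynomial in $\zeta$. Hence $\sigma$ is $C^\infty$ on $[-1,1]$. The function $f$ is also $C^\infty$, and it is nonincreasing.

With $F$ from Example 2, the losses of the clock and of oscillating player $k$ are
$$-\int_0^wf(\xi)\,d\xi\qquad\text{and}\qquad-\varepsilon\sigma(w)\int_0^{z^k}F_k(\xi,z^{-k})\,d\xi.$$
Both are $C^\infty$ and convex in the player's own action. The gain is $s_t=\varepsilon\sigma(w_t)$, and the observer's signal is $b^k_t=2+z^k_t$.

*The clock.* The function $f$ is $C\varepsilon$-Lipschitz and vanishes at $\frac12$. For small $\varepsilon$, Lemma 8 therefore shows that $w_t$ increases, that it stays below $\frac12$, and that $f\ge f(w_t)/2$ on $[w_t,w_{t+1}]$. Since $\frac{d}{dw}e^\zeta=\varepsilon/f$, we obtain
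$$c\varepsilon\le e^{\zeta_{t+1}}-e^{\zeta_t}\le C\varepsilon.\tag{9}$$

In particular, $\zeta_{t+1}-\zeta_t\le C\varepsilon e^{-\zeta_t}$. Together with $|d\log\sigma/d\zeta|\le C\zeta$, this gives $|\log(s_{t+1}/s_t)|\le C\varepsilon$. The total variation of $(s_t)$ is at most $C\varepsilon$, because $\sigma$ is Lipschitz and $(w_t)$ is monotone.

We can thus fix $\varepsilon$ so that (G) holds for every $T$. From now on, (9) gives $e^{\zeta_t}=\Theta(t)$ and $\zeta_{t+1}-\zeta_t=\Theta(1/t)$.

*One burst.* Let $L=L_j$ with $j$ large, and put
$$I=\{t:L+1\le\zeta_t\le L+2\},\qquad T=\max I,\qquad t_0=\min\{t:\zeta_t\ge L\}.$$
Both $|I|$ and every element of $I$ are $\Theta(e^L)$. We check the three conditions of Lemma 11, with constants independent of $j$.

1. On $I$ we have $s_t\ge\varepsilon e^{-L-2+4L/5}\ge cT^{-1/5}$.

2. There are $O(T^{1/20})$ rounds with $\zeta_r\le L/20+3$, and $s_r\le1$ in each of them. In all other rounds $r<t_0$, we have $s_r=\varepsilon e^{-\zeta_r}=O(1/r)$.

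3. Let $t_0\le r\le t$ with $t\in I$, and put $r'=\max(r,\min I)$. The shape of $\beta$ on $[0,2]$ gives
$$\log\frac{s_r}{s_t}\le2-\frac L{10}(\zeta_t-\zeta_{r'})\le2-c\,\frac{\log T}T\,(t-r').$$
Summing the resulting geometric series over $t$ gives $O(T/\log T)$.

Hence $M_{T+1}\ge c\sqrt{T\log T}$. By (4), $R_n\ge c(n\log n)^{1/4}$ at $n=4(T+1)$. This holds for every large $j$. ∎

### C.3. Proof of Theorem 4

Players 1 and 2 choose real numbers $x^1$ and $x^2$, and lose $-x^1(1+x^2)$ and $-x^2(1+x^1)$, where superscripts are player indices. Add a keeper and an observer whose one-dimensional signal is $b_t=1+x^1_t$.

All individual gradients are affine, so the game is smooth. It has the Nash equilibrium $x^1=x^2=-1$, $p=1$, $y=0$.

Players 1 and 2 have a common action $x_t$ and a common learning rate $\lambda_t$. Put $P_t=\sum_{r\le t}(1+x_r)$. Both algorithms give $x_1=0$ and, for $t\ge2$,
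$$x_t=\frac{P_{t-1}+1+x_{t-1}}{\lambda_t}.$$
Hence $x_t\ge0$, so the signal is at least $1$, and $P_t\ge(1+1/\lambda_t)P_{t-1}$.

On the other hand, $1+x_t=|g_t|\le\sum_{r\le t}\sqrt{\delta_r}\le\sqrt t\,\lambda_{t+1}$, so $P_t\le t^{3/2}\lambda_{t+1}$.

If $\lambda_t\le t/3$ for all large $t$, these two estimates would give $ct^3\le P_t\le Ct^{5/2}$, which is impossible. Thus $\lambda_{T+1}>T/3$ for infinitely many $T$.

The observer's learning rate is at least $\lambda_t$, because the last coordinate of its feedback is $-g_t$. The keeper's feedback is bounded, so $K_n=O(\sqrt n)$ by (2). Lemma 6a now gives
$$R_{4T}\ge T/96-C\sqrt T$$
for infinitely many $T$. ∎
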